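\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Condition}[Theorem]{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{The sharp order of the worst-case observation gap for intermittent stabilization of dissipative highly nonlinear hybrid stochastic delay equations with asynchronous switching}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider locally Lipschitz, dissipative hybrid stochastic differential delay equations. A globally Lipschitz intermittent feedback is added to the drift and reads the state and the mode every $\delta$ units of time. We assume that the same feedback with continuous observations gives uniform mean square exponential stability. If the Markov chain has $N$ modes and largest jump rate $\gamma$, we prove that the sampled system is exponentially stable whenever
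\[
\delta\le \frac{c}{\min\{N,\sqrt{1+\gamma}\}},
\]
where $c$ depends only on the bounds for the coefficients and the delay and on the stability constants of the continuously observed system. Thus the mode may jump arbitrarily often between two observations. A planar example shows that this order is optimal in the worst case. The dependence on $N$ and $\gamma$ disappears for reversible chains with linear feedback, and for time-independent control functions when the mode is read at randomized times.
\end{abstract}

\noindent\textbf{MSC 2010:} 60H10, 60J27, 93E15.

\noindent\textbf{Key words:} hybrid stochastic differential delay equations; highly nonlinear; asynchronous switching; observation gap; intermittent control; exponential stability.

\section{Introduction}

A hybrid stochastic system couples a continuous state with a mode that follows a Markov chain. A digital controller sees both only at the multiples of an observation gap $\delta$, so it may apply the control of a mode that the system has already left. This is called asynchronous switching. The basic design question is how small $\delta$ has to be.

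Stabilization by discrete time observations of the state was introduced in \cite{Mao13}, and \cite{SZLM,Shao} sampled the mode as well. For Lipschitz systems with scalar gains and no delay, \cite{Shao,SX} estimate the solution through functionals of the chain and its skeleton. In \cite{LMMY}, response lags and nonlinear coefficients are treated, again with scalar gains. For a linear jump system with a given generator and sampled mode, \cite{OP} gives an exact spectral test. Sampled-data stabilization of nonlinear systems with high probability is studied in \cite{SWZLM}. The work closest to ours is that of Lan, Meng and Wang \cite{LMW}. Building on \cite{DM}, they stabilize highly nonlinear hybrid delay equations by periodically intermittent feedback with sampled state and mode, under Lyapunov and M-matrix conditions.

Let $\gamma$ be the largest jump rate. Condition 4.4 of \cite{LMW} forces $\gamma\delta<1/8$, and the bound in \cite[Lemma 2.5]{LMMY} is also of order $1/\gamma$. Both proofs use the probability of a jump between two observations, so both need the observed mode to be right most of the time. We show that this is unnecessary and determine the true worst-case order of $\delta$.

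We keep the model of \cite{LMW}, in which a globally Lipschitz control is added to the drift, together with its delay and dissipativity assumptions. Our only stability hypothesis is uniform mean square exponential stability of the continuously observed system. The constants $c$ below depend on the constants in these hypotheses, and on the generator in no other way. There are three contributions.

First, the sampled system with $N$ modes is exponentially stable if $\delta\le c/(N\wedge\sqrt{1+\gamma})$ (Theorem \ref{main}). For fixed $N$, one gap therefore serves for all switching speeds. We need neither polynomial growth nor a Lyapunov function for the closed loop. The stability hypothesis is also necessary for stability that is uniform in small $\delta$ (Theorem \ref{equiv}).

Second, this order cannot be improved in general (Theorem \ref{sharp}). A cyclic chain with about $1/\delta$ modes and rates about $1/\delta^2$ can keep step with the observations and destroy stability.

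Third, the condition becomes $\delta\le c$ in two cases (Theorem \ref{free}). In one, the chain is reversible and the feedback is linear, and $c$ also depends on the dimension of the state. In the other, the control function does not depend on time and the mode is read at a random point of each observation interval, and $c$ also depends on the control period.

The key estimate is Lemma \ref{key}, which bounds the change in time of the law of any $N$-state chain independently of its rates. Its proof combines the semigroup variance identity \cite{BGL} with a quadratic variation argument in the spirit of Aldous and Shepp \cite{AS}. Passing from such regularity to Riemann sums follows the approach of \cite{GK}. Riemann sum bounds of orders $\sqrt\delta$ and $\delta\sqrt\gamma$ were obtained in \cite{AC} for stationary processes with normal generators, two restrictions that Lemma \ref{key} does not have. Comparison with a stable system over a long finite horizon comes from \cite{Mao16,HLDM}, where the coefficients are globally Lipschitz. Random sampling as a remedy for aliasing goes back to \cite{SS}.

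Section 2 sets up the model. Section 3 contains the moment estimates and the sampling errors. The stability theorems are stated and proved in Section 4. Section 5 gives two examples, the second of which proves optimality, and Section 6 concludes.

\section{Model description and Assumptions}

We write $|\cdot|$ for the Euclidean norm of a vector and the trace norm of a matrix, and $\one_A$ for an indicator function. Fix $\tau>0$. The space $C([-\tau,0];\R^n)$ carries the supremum norm $\|\cdot\|$, and $x_t(a)=x(t+a)$ for $a\in[-\tau,0]$.

On a filtered probability space $(\Omega,\F,\{\F_t\},P)$ with the usual conditions, let $B$ be an $m$-dimensional Brownian motion. Let $r$ be a right-continuous Markov chain on $S=\{1,\dots,N\}$ with generator $\Gamma=(\gamma_{ij})$, not necessarily irreducible. Given $\F_s$, the processes $B(s+\cdot)-B(s)$ and $r(s+\cdot)$ are independent, and are a Brownian motion and a chain started at $r(s)$. Put
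\[
P_t=e^{t\Gamma},\qquad \gamma=\max_{i\in S}(-\gamma_{ii}),\qquad \nu=N\wedge\sqrt{1+\gamma}.
\]

Let $f,g,u$ and $h:\R_+\to[0,\tau]$ be Borel functions, and write $x_h(t)=x(t-h(t))$. The controlled system is
\begin{equation}\label{sampled}
\begin{aligned}
dx(t)&=\big[f(x(t),x_h(t),r(t),t)+I(t)u(x(v(t)),r(v(t)),t)\big]dt\\
&\quad+g(x(t),x_h(t),r(t),t)dB(t),\qquad t\ge t_0,
\end{aligned}
\end{equation}
with $x_{t_0}=\xi\in C([-\tau,0];\R^n)$ and $r(t_0)=i$. Here $v(t)=t_0+\lfloor(t-t_0)/\delta\rfloor\delta$ is the latest observation time, and $I=\sum_{k\ge0}\one_{[kT,kT+\theta)}$ with $0<\theta\le T$. The \emph{reference system} has the same schedule and continuous observations:
\begin{equation}\label{ref}
\begin{aligned}
dX(t)&=\big[f(X(t),X_h(t),r(t),t)+I(t)u(X(t),r(t),t)\big]dt\\
&\quad+g(X(t),X_h(t),r(t),t)dB(t).
\end{aligned}
\end{equation}
A \emph{mode signal} is any right-continuous adapted $S$-valued process $\hat r$. Both systems are cases of
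\begin{equation}\label{gen}
\begin{aligned}
dx(t)&=\big[f(x(t),x_h(t),r(t),t)+I(t)u(x(v(t)),\hat r(t),t)\big]dt\\
&\quad+g(x(t),x_h(t),r(t),t)dB(t),
\end{aligned}
\end{equation}
if we agree that for $\delta=0$ every time is an observation time and $v(t)=t$.

\begin{Assumption}\label{A1}
There is $h^*\ge1$ such that, for all $0\le s\le t$ and Borel $\varphi\ge0$,
\[
\int_s^t\varphi(a-h(a))da\le h^*\int_{s-\tau}^t\varphi(a)da .
\]
\end{Assumption}

This follows from the delay condition of \cite{DM,LMW}, which bounds by $h^*$ the density of the image of Lebesgue measure under $a\mapsto a-h(a)$.

\begin{Assumption}\label{A2}
We have $f(0,0,i,t)=0$ and $g(0,0,i,t)=0$. For every $b>0$ there is $K_b$ such that
\[
|f(x,y,i,t)-f(\bar x,\bar y,i,t)|\vee|g(x,y,i,t)-g(\bar x,\bar y,i,t)|\le K_b(|x-\bar x|+|y-\bar y|)
\]
for all $i,t$ and all $x,y,\bar x,\bar y$ of norm at most $b$.
\end{Assumption}

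\begin{Assumption}\label{A3}
There are $p>2$, $q\ge2$, $\alpha_1>0$ and $K,\alpha_2\ge0$ such that
\[
x^Tf(x,y,i,t)+\frac{q-1}{2}|g(x,y,i,t)|^2\le K(|x|^2+|y|^2)-\alpha_1|x|^p+\alpha_2|y|^p
\]
for all $x,y,i,t$. Moreover $\bar\alpha_1>h^*\bar\alpha_2$, where
\[
\bar p=p+q-2,\qquad \bar\alpha_1=q\alpha_1-\frac{q(q-2)\alpha_2}{\bar p},\qquad \bar\alpha_2=\frac{pq\alpha_2}{\bar p}.
\]
\end{Assumption}

The inequality $\bar\alpha_1>h^*\bar\alpha_2$ is the one used for boundedness in \cite[Theorem 3.1]{LMW}.

\begin{Assumption}\label{A4}
There is $L>0$ such that $u(0,i,t)=0$ and $|u(x,i,t)-u(\bar x,i,t)|\le L|x-\bar x|$ for all $x,\bar x,i,t$.
\end{Assumption}

We call $\tau,h^*,(K_b)_{b>0},p,q,K,\alpha_1,\alpha_2,L$ the \emph{data}. Unless we say otherwise, a constant $C$ depends only on the data and on its subscripts. In particular it does not depend on $N$, $\Gamma$, $\delta$, $T$ or $\theta$. Define
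\[
\kappa_0=\frac1\tau\log\frac{\bar\alpha_1}{h^*\bar\alpha_2}\in(0,\infty],\qquad w(x)=|x|^2\wedge1,
\]
\[
\Phi(\xi)=|\xi(0)|^2+|\xi(0)|^q+\int_{-\tau}^0\big(|\xi(a)|^2+|\xi(a)|^{\bar p}\big)da .
\]
A shift of time preserves the data, and the phase of $I$ plays no role in Sections 3 and 4. We therefore take $t_0=0$ in the proofs.

\section{Moment estimates and sampling errors}

For a solution of (\ref{gen}) put
\[
\Psi(t)=\E\Phi(x_t),\qquad \Psi_\mu(t)=\sup_{0\le a\le t}e^{\mu a}\Psi(a).
\]

\begin{Theorem}\label{moment}
Let Assumptions \ref{A1}--\ref{A4} hold and $0\le\delta\le1$. Let $\hat r$ be a mode signal, and let $\xi$ be $\F_0$-measurable with $\E\Phi(\xi)<\infty$. Then (\ref{gen}) has a unique global solution, and the following hold.

(i) For every $H,b>0$ and every observation time $s$,
\begin{equation}\label{finite}
\sup_{s\le t\le s+H}\Psi(t)\le C_H\Psi(s),\qquad
P\Big(\sup_{s\le t\le s+H}|x(t)|\ge b\Big)\le \frac{C_H\Psi(s)}{b^2}.
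\end{equation}
This remains true if $r$ and $\hat r$ are replaced by fixed paths.

(ii) For every $\mu_0\in(0,\kappa_0)$ there is $\varepsilon_0>0$, depending only on $\mu_0$ and the data, with the following property. If $0<\mu\le\mu_0$, $t_1>0$ and
\begin{equation}\label{close}
e^{\mu t}\E w(x(t))\le\varepsilon_0\Psi_\mu(t)\qquad\text{for all }t\ge t_1,
\end{equation}
then $\Psi(t)\le C_{\mu_0,t_1}e^{-\mu t}\Psi(0)$ for all $t\ge0$.
\end{Theorem}

\textbf{Proof.} Fix $0<\mu_0<\kappa<\kappa_0$. For part (i), any choice determined by the data will do. Take $\varepsilon>0$ so small that
\[
\beta:=\bar\alpha_1-\varepsilon-h^*e^{\kappa\tau}(\bar\alpha_2+\varepsilon)>0,\qquad 2\varepsilon e^{\mu_0}\le\kappa-\mu_0 .
\]
Constants in this proof may depend on these choices. Let $V(x)=|x|^q+(q-2)|x|^2$, which is comparable with $|x|^2+|x|^q$. Write $x,y,z$ for $x(t),x_h(t),x(v(t))$. The drift $\mathcal LV$ of $V(x(t))$ is at most
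\[
\big(q|x|^{q-2}+2(q-2)\big)\big(K(|x|^2+|y|^2)-\alpha_1|x|^p+\alpha_2|y|^p+L|x||z|\big).
\]
By Young's inequality,
\[
q|x|^{q-2}(-\alpha_1|x|^p+\alpha_2|y|^p)\le-\bar\alpha_1|x|^{\bar p}+\bar\alpha_2|y|^{\bar p}.
\]
The other terms are bounded by $\varepsilon V(z)$ plus multiples of powers $|x|^d,|y|^d$ with $2\le d<\bar p$. For every $\varepsilon'>0$, such a power satisfies $|x|^d\le\varepsilon'|x|^{\bar p}+C_{d,\varepsilon'}w(x)$. Hence
\[
\kappa V(x)+\mathcal LV\le-(\bar\alpha_1-\varepsilon)|x|^{\bar p}+(\bar\alpha_2+\varepsilon)|y|^{\bar p}+\varepsilon V(z)+C\big(w(x)+w(y)\big).
\]

The local Lipschitz condition gives a unique maximal local solution by the usual truncation \cite{MY}. Apply It\^o's formula to $e^{\kappa t}V(x(t))$, use Assumption \ref{A1} on the delayed terms, localize and use Fatou's lemma. For every bounded stopping time $\sigma\ge s$ smaller than the lifetime, we get
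\begin{equation}\label{energy}
\begin{aligned}
&\E e^{\kappa\sigma}V(x(\sigma))+\beta\,\E\int_s^\sigma e^{\kappa a}|x(a)|^{\bar p}da\\
&\qquad\le Ce^{\kappa s}\Psi(s)+\E\int_s^\sigma e^{\kappa a}\big[Cw(x(a))+\varepsilon V(x(v(a)))\big]da .
\end{aligned}
\end{equation}

(i) Let $\sigma_b=\inf\{t\ge s:|x(t)|\ge b\}$ and $F(t)=\sup_{s\le a\le t}\E V(x(a\wedge\sigma_b))$. We have $w\le CV$, and $s\le v(a)\le a$ for $a\ge s$. So (\ref{energy}) gives $F(t)\le C_H\Psi(s)+C_H\int_s^tF(a)da$ on $[s,s+H]$, and Gronwall's inequality gives $F(s+H)\le C_H\Psi(s)$. This proves the second bound in (\ref{finite}), and the case $s=0$ excludes explosion. Letting $b\to\infty$ and using (\ref{energy}) once more gives the first bound. The laws of $r$ and $\hat r$ were not used.

(ii) Let $Y(t)$ and $W(t)$ be the suprema over $a\in[0,t]$ of $e^{\mu a}\E V(x(a))$ and $e^{\mu a}\E w(x(a))$. They are finite by (i). Take $s=0$ and $\sigma=t$ in (\ref{energy}) and divide by $e^{(\kappa-\mu)t}$:
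\[
e^{\mu t}\Big(\E V(x(t))+\beta e^{-\kappa\tau}\E\int_{(t-\tau)\vee0}^t|x(a)|^{\bar p}da\Big)\le C\Psi(0)+CW(t)+\tfrac12Y(t).
\]
Thus $Y(t)\le C(\Psi(0)+W(t))$. It follows that $\Psi_\mu(t)\le C_0(\Psi(0)+W(t))$, with $C_0$ independent of $\mu\in(0,\mu_0]$. Put $\varepsilon_0=1/(2C_0)$. By (i) on $[0,t_1]$ and by (\ref{close}),
\[
W(t)\le C_{\mu_0,t_1}\Psi(0)+\varepsilon_0\Psi_\mu(t).
\]
Hence $\Psi_\mu(t)\le C_{\mu_0,t_1}\Psi(0)+\frac12\Psi_\mu(t)$, which proves (ii). \hfill$\Box$

\medskip
We measure the error of a mode signal only after integration in time. For $\delta>0$, call $\hat r$ \emph{$\eta$-faithful} if
\begin{equation}\label{faith}
\E\Big[\Big|\int_s^tI(a)\big[u(z,\hat r(a),a)-u(z,r(a),a)\big]da\Big|^2\,\Big|\,\F_s\Big]\le\eta^2L^2|z|^2
\end{equation}
for all $z\in\R^n$, all observation times $s$ and all $t\in[s,s+1]$. By approximation with simple random variables, (\ref{faith}) then holds for square integrable $\F_s$-measurable $z$.

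Besides $r(v(t))$ we consider the \emph{randomized signal}. Let $U_1,U_2,\dots$ be independent, uniform on $[0,1]$ and independent of $\F_\infty$. Put $\hat r=r(0)$ on $[0,\delta)$ and
\begin{equation}\label{jitter}
\hat r(t)=r\big((k-U_k)\delta\big),\qquad k\delta\le t<(k+1)\delta,\quad k\ge1.
\end{equation}
For this signal we enlarge $\F_t$ by the $U_k$ with $k\delta\le t$. It still uses one reading of the mode per interval.

\begin{Theorem}\label{sampling}
Let Assumption \ref{A4} hold and $0<\delta\le1$.

(i) If $\nu\delta\le1$, then $r(v(\cdot))$ is $4(\nu\delta)^{1/4}$-faithful.

(ii) If $u$ does not depend on $t$, then (\ref{jitter}) is $\big(\sqrt\delta+(10+6/T)\delta\big)$-faithful.
\end{Theorem}

Part (i) rests on the following inequality.

\begin{Lemma}\label{key}
Let $\psi:S\to\R^n$ satisfy $|\psi|\le1$. For every generator on $N$ states and all $t,\Delta>0$,
\begin{equation}\label{keyineq}
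\max_{i\in S}|P_{t+\Delta}\psi(i)-P_t\psi(i)|^2\le\big((N-1)\wedge\gamma\Delta\big)\frac{\Delta}{t}.
\end{equation}
\end{Lemma}

\textbf{Proof.} For $\phi:S\to\R^n$ define
\[
Q(\phi)(i)=\sum_{j\ne i}\gamma_{ij}|\phi(j)-\phi(i)|^2=\big(\Gamma|\phi|^2-2\phi^T\Gamma\phi\big)(i).
\]
Put $R=(N-1)\wedge\gamma\Delta$. We first show that, pointwise on $S$,
\begin{equation}\label{local}
|P_\Delta\phi-\phi|^2\le R\int_0^\Delta P_aQ(\phi)\,da .
\end{equation}
Erase the loops from the path of $r$ on $[0,\Delta]$. What remains leads from $r(0)$ to $r(\Delta)$ through distinct states, so it consists of at most $N-1$ of the original jumps. By the Cauchy--Schwarz inequality,
\[
|\phi(r(\Delta))-\phi(r(0))|^2\le(N-1)\sum_{0<a\le\Delta}|\phi(r(a))-\phi(r(a-))|^2 .
\]
Given $r(0)=i$, the sum has expectation $\int_0^\Delta P_aQ(\phi)(i)da$. Jensen's inequality gives (\ref{local}) with the factor $N-1$. The factor $\gamma\Delta$ follows from $P_\Delta\phi-\phi=\int_0^\Delta P_a\Gamma\phi\,da$ and $|\Gamma\phi|^2\le\gamma Q(\phi)$.

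Now let $\phi_s=P_{t-s}\psi$ for $0\le s\le t$. Since $\frac{d}{ds}P_s|\phi_s|^2=P_sQ(\phi_s)$,
\begin{equation}\label{var}
\int_0^tP_sQ(\phi_s)ds=P_t|\psi|^2-|P_t\psi|^2\le1 .
\end{equation}
For every such $s$ we have $P_{t+\Delta}\psi-P_t\psi=P_s(P_\Delta\phi_s-\phi_s)$. By Jensen's inequality and (\ref{local}),
\[
|P_{t+\Delta}\psi-P_t\psi|^2\le R\int_0^\Delta P_aP_sQ(\phi_s)\,da .
\]
Average over $s\in[0,t]$ and use (\ref{var}). \hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{sampling}.} We may assume $z\ne0$.

(i) Let $\psi(j,a)=I(a)u(z,j,a)/(L|z|)$ and $d(a)=\psi(r(v(a)),a)-\psi(r(a),a)$. Then $|d|\le2$. Since $\nu\delta\le1$, we have $N\delta\wedge\gamma\delta^2\le\nu\delta$. If $a'>a+\delta$, then $v(a')-a\ge a'-a-\delta>0$, and Lemma \ref{key} gives
\[
\big|\E[d(a')\,|\,\F_a]\big|=\big|\big[(P_{v(a')-a}-P_{a'-a})\psi(\cdot,a')\big](r(a))\big|\le\sqrt{\frac{\nu\delta}{a'-a-\delta}} .
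\]
The variable $d(a)$ is $\F_a$-measurable and $t-s\le1$. Splitting the inner integral below at $a+\delta$, we get
\[
\E\Big[\Big|\int_s^td(a)da\Big|^2\Big|\F_s\Big]=2\int_s^t\!\!\int_a^t\E[d(a)^Td(a')|\F_s]\,da'da\le8\delta+8\sqrt{\nu\delta}\le16\sqrt{\nu\delta}.
\]

(ii) Let $\psi(j)=u(z,j)/(L|z|)$, $s=k_0\delta$ and $k_1=\lfloor t/\delta\rfloor$. Put
\[
I_k=I(k\delta),\qquad Y_k=\int_{k\delta}^{(k+1)\delta}\psi(r(a))da,\qquad Z_k=\delta\psi(\hat r(k\delta)).
\]
The function $I$ has at most $J=2+2/T$ jumps in $[s,t]$. So $\int_s^tI(a)[\psi(\hat r(a))-\psi(r(a))]da$ differs from $\sum_{k_0\le k<k_1}I_k(Z_k-Y_k)$ by at most $2(J+1)\delta$. By summation by parts, this sum differs from
\[
\sum_{k_0<k<k_1}I_k(Z_k-Y_{k-1})
\]
by at most $(J+2)\delta$. Given $\F_s$ and the whole path of $r$, the terms of the last sum are independent and centred, with second moments at most $\delta^2$. There are at most $1/\delta$ of them. Minkowski's inequality gives $\eta=\sqrt\delta+(3J+4)\delta$. \hfill$\Box$

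\section{Main results}

We ask only that the control function stabilize the system under continuous observations.

\begin{Condition}\label{S}
There are $M,\lambda>0$ such that, for every initial time $t_0\ge0$, initial value $\xi$ and initial mode, the solution of (\ref{ref}) satisfies
\[
\E|X(t)|^2\le Me^{-\lambda(t-t_0)}\Phi(\xi),\qquad t\ge t_0 .
\]
\end{Condition}

\begin{Theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A4} and Condition \ref{S} hold, and let $0<\mu<\lambda\wedge\kappa_0$. There are $c\in(0,1]$ and $M'>0$, depending only on the data and on $M,\lambda,\mu$, with the following property. If
\begin{equation}\label{gap}
0<\delta\le\frac{c}{N\wedge\sqrt{1+\gamma}},
\end{equation}
then every solution of (\ref{sampled}) satisfies
\begin{equation}\label{decay}
\E\Phi(x_t)\le M'e^{-\mu(t-t_0)}\Phi(\xi),\qquad t\ge t_0.
\end{equation}
Consequently, for every $\bar q\in[2,q]$,
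\begin{equation}\label{rates}
\limsup_{t\to\infty}\frac1t\log\E|x(t)|^{\bar q}\le-\mu,\qquad
\limsup_{t\to\infty}\frac1t\log|x(t)|\le-\frac\mu2\quad a.s.
\end{equation}
\end{Theorem}

\begin{Theorem}\label{free}
Let Assumptions \ref{A1}--\ref{A4} and Condition \ref{S} hold, and let $0<\mu<\lambda\wedge\kappa_0$.

(i) Suppose that $u(x,j,t)=G_j(t)x$ and that $\pi_j\gamma_{jk}=\pi_k\gamma_{kj}$ for all $j,k$, where $\pi$ is a strictly positive probability vector. There are $c,M'>0$, depending only on the data and on $M,\lambda,\mu,n$, such that for $0<\delta\le c$ the solution of (\ref{sampled}) with $r(t_0)=i$ satisfies (\ref{decay}) with $M'\pi_i^{-1/2}$ in place of $M'$.

(ii) Suppose that $u$ does not depend on $t$, and let $\Gamma$ be arbitrary. There are $c,M'>0$, depending only on the data and on $M,\lambda,\mu,T$, such that for $0<\delta\le c$ the solution of (\ref{gen}) with the signal (\ref{jitter}) satisfies (\ref{decay}).

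In both cases (\ref{rates}) holds.
\end{Theorem}

The next theorem shows that Condition \ref{S} is the usual notion of stability, and that it is necessary for a bound of the form (\ref{decay}).

\begin{Theorem}\label{equiv}
Let Assumptions \ref{A1}--\ref{A4} hold and fix $\Gamma$. The following are equivalent, each estimate being required for all initial times and modes.

(a) Condition \ref{S} holds.

(b) For every $b>0$ there are $M_b,\lambda_b>0$ such that $\E|X(t)|^2\le M_be^{-\lambda_b(t-t_0)}\|\xi\|^2$ whenever $\|\xi\|\le b$.

(c) There are $\delta_0,M',\mu>0$ such that the solutions of (\ref{sampled}) satisfy (\ref{decay}) for all $\delta\in(0,\delta_0]$ and all $\xi$.
\end{Theorem}

\begin{Remark}\rm
The generator affects $c$ only through $M$ and $\lambda$. So one value of $c$ serves every family of generators for which the reference system is uniformly stable. Sampling also costs no control width, since any $\theta$ for which Condition \ref{S} holds may be kept. In \cite[Theorem 4.5]{LMW} the $\bar q$-th moment rate carries a factor $(q-\bar q)/(q-2)$, whereas (\ref{rates}) has the same rate up to and including $\bar q=q$. On the other hand, the gap in \cite{LMW} is given by a closed formula. Our $c$ can be traced through the proofs, but we have not tried to make it numerically useful.
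\end{Remark}

The proofs use two lemmas. The first compares (\ref{gen}) with (\ref{ref}) on a finite horizon.

\begin{Lemma}\label{compare}
Let Assumptions \ref{A1}--\ref{A4} hold and $H,\varepsilon>0$. There is $\eta_0\in(0,1/4]$, depending only on the data and on $H,\varepsilon$, with the following property. Let $0<\delta\le\eta_0$, and let $x$ solve (\ref{gen}) with deterministic $\xi$ and an $\eta_0$-faithful signal. Let either
\begin{itemize}
\item $s\ge\tau$ be an observation time and $\Theta=\Psi(v(s-\tau))+\Psi(s)$, or
\item $s=0$ and $\Theta=\Phi(\xi)+\|\xi\|^2$.
\end{itemize}
If $X$ solves (\ref{ref}) on $[s,\infty)$ with $X_s=x_s$ and the same $B$ and $r$, then
\[
\E w(x(t)-X(t))\le\varepsilon\Theta,\qquad s\le t\le s+H .
\]
\end{Lemma}

\textbf{Proof.} Let
\[
\rho=s\vee\inf\{a\ge s-\tau:|x(a)|\vee|X(a)|\ge b\}.
\]
In both cases Theorem \ref{moment}(i), applied to $x$ and to $X$, gives
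\begin{equation}\label{two}
\sup_{s-\tau\le a\le s+H}\E|x(a)|^2\le C_H\Theta,\qquad P(\rho\le s+H)\le C_H\Theta/b^2 .
\end{equation}
Fix $b$ with $C_H/b^2\le\varepsilon/2$. In the rest of the proof $C$ may depend on $H$ and $b$. On $[s,\rho)$ the coefficients are Lipschitz with constants $K_b$ and $L$, and they vanish at zero. So (\ref{two}) and the It\^o isometry give
\begin{equation}\label{incr}
\E|x(a'\wedge\rho)-x(a\wedge\rho)|^2\le C(a'-a)\Theta,\qquad s\le a\le a'\le s+H .
\end{equation}

Put $e(t)=x(t\wedge\rho)-X(t\wedge\rho)$, which is bounded and vanishes for $t\le s$. Put also
\[
J(t)=\int_s^{t\wedge\rho}I(a)\big[u(x(v(a)),\hat r(a),a)-u(x(a),r(a),a)\big]da .
\]
Subtracting the two equations gives
\[
\E|e(t)|^2\le3\E|J(t)|^2+C\int_s^t\sup_{s\le a'\le a}\E|e(a')|^2da .
\]
By Gronwall's inequality,
\begin{equation}\label{gron}
\sup_{s\le t\le s+H}\E|e(t)|^2\le C\sup_{s\le t\le s+H}\E|J(t)|^2 .
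\end{equation}

Choose a multiple $\ell$ of $\delta$ in $[\sqrt{\eta_0},2\sqrt{\eta_0}]$, and let $s_j=s+j\ell$. For $a\in[s_j,s_{j+1})$ put
\[
d(a)=I(a)\big[u(x(s_j),\hat r(a),a)-u(x(s_j),r(a),a)\big].
\]
For such $a$ we have $s_j\le v(a)\le a$. Hence (\ref{incr}) gives
\[
\E\Big|J(t)-\int_s^{t\wedge\rho}d(a)da\Big|^2\le C\ell\Theta .
\]
Moreover,
\[
\int_s^{t\wedge\rho}d(a)da=\sum_{j:\,s_j<t}\one_{\{s_j<\rho\}}\int_{s_j}^{s_{j+1}\wedge t}d(a)da-R,
\]
where $R$ is zero or the integral of $d$ over a part of one of these blocks. There are at most $(H+1)/\ell$ blocks, so
\[
\E|R|^2\le4L^2\ell^2\sum_{j:\,s_j<t}\E|x(s_j)|^2\le C\ell\Theta .
\]
By (\ref{faith}) with $z=x(s_j)$, each block integral has $L^2(P)$-norm at most $C\eta_0\sqrt\Theta$. Altogether,
\[
\E|J(t)|^2\le C(\ell+\eta_0^2/\ell^2)\Theta\le C\sqrt{\eta_0}\,\Theta .
\]
Finally, $\E w(x(t)-X(t))\le\E|e(t)|^2+P(\rho\le s+H)$. By (\ref{gron}) this is at most $(C\sqrt{\eta_0}+\varepsilon/2)\Theta$, and it remains to take $\eta_0$ small. \hfill$\Box$

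\begin{Lemma}\label{transfer}
Let Assumptions \ref{A1}--\ref{A4} and Condition \ref{S} hold, and let $0<\mu<\lambda\wedge\kappa_0$. There are $\eta_0\in(0,1/4]$ and $M'$, depending only on the data and on $M,\lambda,\mu$, such that the solution of (\ref{gen}) satisfies (\ref{decay}) whenever $0<\delta\le\eta_0$ and $\hat r$ is $\eta_0$-faithful.
\end{Lemma}

\textbf{Proof.} Take $\varepsilon_0$ from Theorem \ref{moment}(ii) with $\mu_0=\mu$. Choose first $H>0$ and then $\varepsilon>0$ so that, with $t_1=H+\tau+2$,
\[
2Me^{-(\lambda-\mu)H}\le\varepsilon_0/2,\qquad 4\varepsilon e^{\mu t_1}\le\varepsilon_0/2 .
\]
Take $\eta_0$ from Lemma \ref{compare} for $H+1$ and $\varepsilon$.

For $t\ge t_1$ let $s=v(t-H)$. Then $H\le t-s\le H+1$, $s\ge\tau$ and $v(s-\tau)\ge t-t_1$. Let $X$ start from $x_s$ at time $s$. Conditioning on $\F_s$ and using Condition \ref{S}, we get $\E|X(t)|^2\le Me^{-\lambda(t-s)}\Psi(s)$. Since $w(x)\le2|X|^2+2w(x-X)$,
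\[
\begin{aligned}
e^{\mu t}\E w(x(t))&\le2Me^{\mu t-\lambda(t-s)}\Psi(s)+2\varepsilon e^{\mu t}\big(\Psi(v(s-\tau))+\Psi(s)\big)\\
&\le\big(2Me^{-(\lambda-\mu)H}+4\varepsilon e^{\mu t_1}\big)\Psi_\mu(t)\le\varepsilon_0\Psi_\mu(t).
\end{aligned}
\]
Theorem \ref{moment}(ii) now gives (\ref{decay}). \hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{main}.} Take $c=(\eta_0/4)^4$, with $\eta_0$ from Lemma \ref{transfer}. Under (\ref{gap}) we have $\delta\le\eta_0$, and $r(v(\cdot))$ is $\eta_0$-faithful by Theorem \ref{sampling}(i). This proves (\ref{decay}).

The first part of (\ref{rates}) follows from $|x|^{\bar q}\le|x|^2+|x|^q$. For $0<\mu'<\mu$ and integers $k\ge0$, we apply (\ref{finite}) with $s=v(k)$ and $H=2$:
\[
P\Big(\sup_{k\le t\le k+1}|x(t)|\ge e^{-\mu'k/2}\Big)\le Ce^{\mu'k}\Psi(v(k)).
\]
The right side is summable by (\ref{decay}). The Borel--Cantelli lemma gives the second part on letting $\mu'\uparrow\mu$. \hfill$\Box$

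\medskip
\textbf{Proof of Theorem \ref{free}.} Part (ii) follows from Theorem \ref{sampling}(ii) and Lemma \ref{transfer}. In both parts (\ref{rates}) follows as above. It remains to prove the moment bound in (i).

Fix $\mu'\in(\mu,\lambda\wedge\kappa_0)$, and let $\eta_0,M''$ be the constants of Lemma \ref{transfer} for $\mu'$. Choose $H_0\ge1$ with $M''e^{-(\mu'-\mu)H_0}\le1/4$. Let $\delta\le\eta_0$, and let $H\in[H_0,H_0+1]$ be a multiple of $\delta$. Put
\[
\psi(j,a)=\frac{I(a)G_j(a)}{L},\qquad d(a)=\psi(r(v(a)),a)-\psi(r(a),a),\qquad D_s(t)=\int_s^td(a)da .
\]
Call a block $[s,s+H]$, $s=kH$, \emph{bad} if $|D_s(t)|\ge\eta_0/2$ for some $t$ in it, and \emph{good} otherwise. This depends only on the path of $r$ in the block.

\emph{Step 1: good blocks contract.} Start at time $s$. Consider the signal that equals $r(v(\cdot))$ until $|D_s|$ first reaches $\eta_0/2$, and equals $r$ from then on. Since $u$ is linear, the integral in (\ref{faith}) has norm at most $\eta_0L|z|$ on every path, so this signal is $\eta_0$-faithful. If the block is good, the corresponding solution agrees with $x$ on it. Lemma \ref{transfer} and the Markov property at the observation time $s$ give
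\begin{equation}\label{good}
e^{\mu H}\E\big[\Phi(x_{s+H})\one_{\rm good}\,\big|\,\F_s\big]\le\tfrac14\Phi(x_s).
\end{equation}

\emph{Step 2: bad blocks are rare.} For a bounded function $Z$ of the path of $r$ in the block, define an operator on $L^2(\pi)$ by
\[
\mathcal T[Z]\phi(j)=\E\big[Z\phi(r(s+H))\,\big|\,r(s)=j\big],
\]
and write $\|\cdot\|_\pi$ for the operator norm. Then $\|\mathcal T[1]\|_\pi=1$, and $|Z|\le Z'$ implies $\|\mathcal T[Z]\|_\pi\le\|\mathcal T[Z']\|_\pi$. We claim that
\begin{equation}\label{bad}
\|\mathcal T[\one_{\rm bad}]\|_\pi\le\epsilon_\delta:=C_{n,H_0,\eta_0}\sqrt\delta .
\end{equation}
The function $D_s$ is Lipschitz with constant $2\sqrt n$. Hence $\one_{\rm bad}\le16\eta_0^{-2}\sum_l|D_s(t_l)|^2$, where the $t_l$ form a grid of mesh $\eta_0/(8\sqrt n)$ in the block. Treating the matrix entries separately, it suffices to prove $\|\mathcal T[D_s(t)^2]\|_\pi\le C_{H_0}\sqrt\delta$ for scalar $\psi$ with $|\psi|\le1$. Now
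\[
\mathcal T[D_s(t)^2]=2\int_s^t\!\!\int_a^t\mathcal T[d(a)d(a')]\,da'da,
\]
and the integrand has norm at most $4$. For $a'>a+\delta$, the Markov property at time $a$ factors the integrand as $\mathcal T_1\mathcal T_2$. Here $\mathcal T_1\phi(j)=\E[d(a)\phi(r(a))\,|\,r(s)=j]$, so $\|\mathcal T_1\|_\pi\le2$, and
\[
\mathcal T_2=P_{v(a')-a}\,\psi(\cdot,a')\,P_{s+H-v(a')}-P_{a'-a}\,\psi(\cdot,a')\,P_{s+H-a'},
\]
with $\psi(\cdot,a')$ acting by multiplication. Since $\Gamma$ is self-adjoint on $L^2(\pi)$, for all $t',\Delta>0$ we have
\[
\|P_{t'+\Delta}-P_{t'}\|_\pi\le\sup_{z\ge0}e^{-t'z}(1-e^{-\Delta z})\le1\wedge\frac{\Delta}{t'}\le\sqrt{\frac{\Delta}{t'}}.
\]
Therefore
\[
\|\mathcal T_2\|_\pi\le\sqrt{\frac{\delta}{a'-a-\delta}}+\sqrt{\frac{\delta}{s+H-a'}} .
\]
Integration in $a$ and $a'$ proves (\ref{bad}).

\emph{Step 3: summation.} Let $\mathcal B\subset\{0,\dots,k-1\}$ have $j$ elements. Let $\Omega_{\mathcal B}$ be the event that the bad blocks among the first $k$ are exactly those indexed by $\mathcal B$. Multiplying the block operators and using $|\phi(i)|\le\pi_i^{-1/2}\|\phi\|_{L^2(\pi)}$, we get $P(\Omega_{\mathcal B})\le\pi_i^{-1/2}\epsilon_\delta^j$.

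Put $A=e^{\mu(H_0+1)}C_{H_0+1}\ge1$, with the constant of (\ref{finite}), and
\[
a_{\mathcal B}=e^{\mu kH}\E\big[\Phi(x_{kH})\one_{\Omega_{\mathcal B}}\big].
\]
There are two bounds:
\[
a_{\mathcal B}\le4^{-(k-j)}A^j\Phi(\xi),\qquad a_{\mathcal B}\le A^k\pi_i^{-1/2}\epsilon_\delta^j\Phi(\xi).
\]
The first follows by successive conditioning, with (\ref{good}) on good blocks and (\ref{finite}) on bad ones. The second follows by conditioning on the whole path of $r$ and using (\ref{finite}) for that fixed path.

Choose $\vartheta\in(0,1)$ with $4^{-(1-\vartheta)}A^\vartheta\le1/2$. Then choose $c\le\eta_0$ so that $A\epsilon_\delta^\vartheta\le1/2$ for $\delta\le c$. The geometric mean of the two bounds, with weights $1-\vartheta$ and $\vartheta$, gives $a_{\mathcal B}\le2^{-k}\pi_i^{-1/2}\Phi(\xi)$. Summing over the $2^k$ sets $\mathcal B$, we obtain
\[
\Psi(kH)\le\pi_i^{-1/2}e^{-\mu kH}\Phi(\xi).
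\]
The intermediate times are covered by (\ref{finite}). \hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{equiv}.} Theorem \ref{main} shows that (a) implies (c). Conversely, Theorem \ref{sampling}(i) and Lemma \ref{compare} with $s=0$ show that $x(t)\to X(t)$ in probability as $\delta\to0$. So (c) implies (a) by Fatou's lemma. Also (a) implies (b), because $\Phi(\xi)\le C_b\|\xi\|^2$ for $\|\xi\|\le b$.

Assume (b). We apply Theorem \ref{moment} to $X$, so now $\Psi(t)=\E\Phi(X_t)$. For $s\ge2\tau$ let
\[
\rho=(s-\tau)\vee\inf\{a\ge s-2\tau:|X(a)|\ge b\}.
\]
By (\ref{finite}), $P(\rho\le s)\le Cb^{-2}\Psi(s-2\tau)$. By Doob's inequality, Assumptions \ref{A2} and \ref{A4}, and (\ref{finite}),
\[
\E\big[\|X_s\|^2\one_{\{\rho>s\}}\big]\le\E\sup_{s-\tau\le a\le s}|X(a\wedge\rho)|^2\le C_b\Psi(s-2\tau).
\]
On $\{\rho>s\}$ we have $\|X_s\|\le b$ and can use (b). On the complement we use $w\le1$. Thus
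\[
\E w(X(s+H))\le\big(M_bC_be^{-\lambda_bH}+Cb^{-2}\big)\Psi(s-2\tau).
\]
Fix $\mu_0\in(0,\kappa_0)$ and the corresponding $\varepsilon_0$. Choose $b$ and then $H$ so that the bracket is at most $\varepsilon_0/2$. Finally choose $\mu\in(0,\mu_0]$ with $e^{\mu(H+2\tau)}\le2$. Then (\ref{close}) holds with $t_1=H+2\tau$, and (a) follows. \hfill$\Box$

\section{Examples}

The first example shows one gap serving all generators. The second shows that (\ref{gap}) has the right order.

\medskip
\textbf{Example 1.} Let $n=m=1$, $N=2$, $h\equiv\tau=0.1$, $T=1$ and $\theta=0.6$. Take
\[
f(x,y,1,t)=x-4x^3+0.2y,\qquad f(x,y,2,t)=-2x-4x^3+0.2y,
\]
\[
g(x,y,i,t)=0.5y^2,\qquad u(x,1,t)=-3x,\qquad u(x,2,t)=0 .
\]
The unstable mode 1 receives no control when the last reading was 2. Assumptions \ref{A1}--\ref{A4} hold with $h^*=1$, $p=4$, $q=7$, $K=1.1$, $\alpha_1=4$, $\alpha_2=0.75$ and $L=3$, and we have $\kappa_0>1$. In both modes,
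\[
2x(f+Iu)+g^2\le(2.2-6I)x^2+0.2y^2-8x^4+0.25y^4 .
\]
Let $\omega(t)=\exp\int_0^t(6I(a)-2.6)da$. Then $e^t\le\omega(t)\le e^{t+1.44}$, and $\omega(t+a)\le1.5\,\omega(t)$ for $0\le a\le0.1$. The drift of $\omega X^2$ is at most
\[
\omega\,\big(-0.4X^2+0.2X_h^2-8X^4+0.25X_h^4\big).
\]
Integrating and shifting the delayed terms, we get
\[
\omega(t)\E X(t)^2\le\omega(t_0)\Big(\xi(0)^2+\int_{-0.1}^0\big(0.3\xi(a)^2+0.375\xi(a)^4\big)da\Big)\le\omega(t_0)\Phi(\xi).
\]
So Condition \ref{S} holds with $M=e^{1.44}$ and $\lambda=1$ for every generator. By Theorem \ref{main}, for each $\mu\in(0,1)$ there is one $\delta_0>0$ such that (\ref{rates}) holds for all $\delta\le\delta_0$, all $\bar q\in[2,7]$ and all rates $\gamma_{12},\gamma_{21}\ge0$. As $\gamma_{12}=\gamma_{21}\to\infty$, the fraction of time during which the observed mode is wrong tends to $1/2$.

\medskip
\textbf{Example 2.} Fix any $0<\theta\le T$ and put $\Lambda=88T/\theta$. For $j\in S$ let
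\[
A=\begin{pmatrix}-2&1\\1&-2\end{pmatrix},\quad D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\chi(j)=\cos\frac{2\pi j}{N},\quad G_j=\Lambda(\mathrm{Id}-\chi(j)D),
\]
and take $n=2$ and
\begin{equation}\label{ex}
f(x,y,j,t)=Ax+I(t)G_jx-|x|^2x,\qquad g=0,\qquad u(x,j,t)=-G_jx .
\end{equation}
Assumptions \ref{A1}--\ref{A4} hold with $h\equiv\tau=h^*=1$, $p=4$, $q=2$, $\alpha_1=1$, $\alpha_2=0$, $K=L=2\Lambda$ and $K_b=3+2\Lambda+3b^2$. The reference system is $\dot X=AX-|X|^2X$, so Condition \ref{S} holds with $M=1$ and $\lambda=2$. None of these constants depends on $N$ or $\Gamma$.

Let $\delta^*(\bar N,\bar\gamma)$ be the supremum of those $\bar\delta\le1$ for which (\ref{sampled}) with the coefficients (\ref{ex}) is mean square exponentially stable for all $\delta\le\bar\delta$, all $N\le\bar N$ and all generators with $\gamma\le\bar\gamma$.

\begin{Theorem}\label{sharp}
For the coefficients (\ref{ex}) there are $\delta_1,c,C>0$, depending only on $T$ and $\theta$, such that the following hold.

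(i) If $0<\delta\le\delta_1$ and $N\ge1/\delta$, there is an irreducible generator on $N$ states with $\gamma\le2N/\delta$ for which the solution of (\ref{sampled}) with $\xi\equiv(1,1)^T$ and any initial mode satisfies
\[
\liminf_{k\to\infty}\frac1k\sum_{l=0}^{k-1}\E|x(l\delta)|^2\ge1 .
\]

(ii) For all integers $\bar N\ge1$ and all $\bar\gamma\ge0$,
\[
\frac{c}{\bar N\wedge\sqrt{1+\bar\gamma}}\le\delta^*(\bar N,\bar\gamma)\le\frac{C}{\bar N\wedge\sqrt{1+\bar\gamma}} .
\]
\end{Theorem}

The chain will be the directed cycle, which is also extremal in the eigenvalue bound of Dmitriev and Dynkin \cite{DD}. The logarithmic coordinates below are those used for two-patch population models in \cite{BLSS}.

\medskip
\textbf{Proof.} (i) Throughout, $\delta$ is small. The constants in $O(\cdot)$ are deterministic and depend only on $T$ and $\theta$. Let $r$ jump from $j$ to $j+1$ modulo $N$ at rate
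\[
\gamma=\frac{2\pi}{\delta\sin(2\pi/N)}\le\frac{2N}{\delta}.
\]
The function $j\mapsto e^{2\pi\mathrm{i}j/N}$ is an eigenfunction of $\delta\Gamma$ with eigenvalue $2\pi\mathrm{i}-\beta$, where $\beta=2\pi\tan(\pi/N)\le20\delta$. In particular,
\begin{equation}\label{alias}
P_\delta\chi=e^{-\beta}\chi .
\end{equation}
Under the uniform law, which is stationary, we have for $a\le a'$
\begin{equation}\label{cov}
\E[\chi(r(a))\chi(r(a'))]=\tfrac12e^{-\beta(a'-a)/\delta}\cos\big(2\pi(a'-a)/\delta\big).
\end{equation}

Put $z_l=x(l\delta)$, $\chi_l=\chi(r(l\delta))$ and
\[
\sigma_l=\frac1\delta\int_{l\delta}^{(l+1)\delta}I(a)\big(\chi_l-\chi(r(a))\big)da\in[-2,2].
\]
If $|z_l|^2\le4\Lambda$, then $x(a)=z_l+O(\delta|z_l|)$ on $[l\delta,(l+1)\delta]$. Hence
\begin{equation}\label{step}
z_{l+1}=z_l+\delta\big(Az_l-|z_l|^2z_l+\Lambda\sigma_lDz_l\big)+O(\delta^2|z_l|).
\end{equation}
It follows that
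\[
|z_{l+1}|^2\le|z_l|^2\big(1+2\delta(2\Lambda-1-|z_l|^2)+O(\delta^2)\big).
\]
So $|z_l|$ decreases when $2\Lambda\le|z_l|^2\le4\Lambda$, and by induction $|z_l|^2\le4\Lambda$ for all $l$.

Define $\bar\zeta$ by $\sinh\bar\zeta=2\Lambda+1$. Suppose that the coordinates $z_{l,1},z_{l,2}$ are positive and that $\zeta_l=\log(z_{l,1}/z_{l,2})$ satisfies $|\zeta_l|\le\bar\zeta+1$. Then both coordinates are comparable with $|z_l|$. By (\ref{step}) they stay positive at the next step, and
\begin{align}
\zeta_{l+1}-\zeta_l&=2\delta(\Lambda\sigma_l-\sinh\zeta_l)+O(\delta^2),\label{angle}\\
\log\frac{z_{l+1,1}z_{l+1,2}}{z_{l,1}z_{l,2}}&=2\delta\big(\cosh\zeta_l-2-|z_l|^2\big)+O(\delta^2).\label{radius}
\end{align}
The increment (\ref{angle}) is $O(\delta)$, and it points towards zero when $|\zeta_l|\ge\bar\zeta$. Since $\zeta_0=0$, induction shows that $|\zeta_l|\le\bar\zeta+1$ and that both formulas hold for all $l$.

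Write $\langle a_l\rangle=\liminf_{k\to\infty}k^{-1}\sum_{l<k}a_l$. If $I\equiv1$ on the $l$-th interval, then under the uniform law (\ref{cov}) gives
\[
\E[\chi_{l+1}\sigma_l]=\tfrac12e^{-\beta}-\tfrac12\int_0^1e^{-\beta a}\cos(2\pi a)da=\tfrac12+O(\delta).
\]
If $I\equiv0$ there, then $\sigma_l=0$. The remaining intervals have upper density at most $2\delta/T$. The law of $r(l\delta)$ tends to the uniform law, so for every initial mode
\begin{equation}\label{corr}
\langle\E[\chi_{l+1}\sigma_l]\rangle\ge\frac{\theta}{2T}-O(\delta).
\end{equation}

By (\ref{alias}), (\ref{angle}) and the inequalities $|\zeta|\le|\sinh\zeta|\le\cosh\zeta$,
\[
\begin{aligned}
\E[\chi_{l+1}\zeta_{l+1}-\chi_l\zeta_l]&=\E[\chi_{l+1}(\zeta_{l+1}-\zeta_l)]-(1-e^{-\beta})\E[\chi_l\zeta_l]\\
&\ge2\Lambda\delta\,\E[\chi_{l+1}\sigma_l]-22\delta\,\E\cosh\zeta_l-O(\delta^2).
\end{aligned}
\]
The partial sums of the left side are bounded. With (\ref{corr}) this gives
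\[
\langle\E\cosh\zeta_l\rangle\ge\frac{\Lambda\theta}{22T}-O(\delta)=4-O(\delta).
\]
The partial sums of the left side of (\ref{radius}) are bounded above. Hence $\langle\E|z_l|^2\rangle\ge2-O(\delta)$, which proves (i) for a sufficiently small $\delta_1\le1$.

(ii) The lower bound is Theorem \ref{main}. Let $\bar\nu=\bar N\wedge\sqrt{1+\bar\gamma}$. If $\bar\nu<3/\delta_1$, then $\delta^*\le1\le3/(\delta_1\bar\nu)$. Otherwise take $\delta=3/\bar\nu$ and $N=\lceil1/\delta\rceil\le2/\delta\le\bar N$. The generator of part (i) has
\[
\gamma\le4/\delta^2=4\bar\nu^2/9\le\bar\nu^2-1\le\bar\gamma .
\]
So $\delta^*\le3/\bar\nu$. \hfill$\Box$

\medskip
By Theorem \ref{free}(ii), the systems in part (i) become exponentially stable when the mode is read as in (\ref{jitter}), provided $\delta$ is below a constant depending only on $T$ and $\theta$. Their instability is thus caused by the periodicity of the mode readings.

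\begin{Remark}\rm
It matters that the control in (\ref{sampled}) is not multiplied by a factor depending on the current mode. Let $b_1=1$, $b_2=-1$ and $\gamma_{12}=\gamma_{21}=\gamma$, and consider
\[
\dot x(t)=x(t)-x(t)^3-2b_{r(t)}b_{r(v(t))}x(v(t)),\qquad x(0)=1.
\]
With continuous observations this is $\dot X=-X-X^3$. For small $\delta$, the argument above keeps $z_l=x(l\delta)$ in $(0,3]$ and gives
\[
\E\log\frac{z_{l+1}}{z_l}=\delta\Big(1-\E z_l^2-\frac{1-e^{-2\gamma\delta}}{\gamma\delta}\Big)+O(\delta^2).
\]
If $\gamma\delta\ge2$, then $\langle\E z_l^2\rangle\ge1/2-O(\delta)$. In this different model the gap must therefore be $O(1/\gamma)$, even with two modes.
\end{Remark}

\section{Concluding Remark}

For dissipative hybrid stochastic delay equations with additive Lipschitz control, a feedback that is uniformly exponentially stabilizing under continuous observations need not know the current mode. It is enough that the observed mode produce nearly the right time integrals of the control. Periodic readings achieve this, and preserve stability, once $\delta$ is a small multiple of $1/(N\wedge\sqrt{1+\gamma})$. A cyclic chain shows that no better order holds in general. Reversibility removes the dependence on $N$ and $\gamma$ for linear feedback, and randomized readings remove it for time-independent control functions. We do not know whether linearity can be dropped in the reversible case.

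\end{document}
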